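# How Long a Burn-in Does Gaussian Simulation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulation-based method of Cho, Bibaut and Kallus reruns an adaptive design on Gaussian rewards, although the real rewards need not be Gaussian. We ask when this substitution is harmless. We study designs that pull each arm $m$ times and then respond monotonically to the running sample means until a horizon $T$. We assume no continuity, positivity, stability or batching. For skewed, light-tailed rewards, Gaussian simulation reproduces all such experiments if and only if
$$m/(\log T\,\log\log T)^2\to\infty .$$
Above this threshold, we obtain tests that are asymptotically valid uniformly over designs and arm means. Below it, the limiting type I error of the original test can be at least $1/2$, even when every nuisance is known. For the number of pulls of an arm, we prove a horizon-free Berry–Esseen bound of order $\log m/\sqrt m$ and show that the logarithm is necessary.

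## 1 Introduction

After an adaptive experiment, the sample mean of an arm may be far from normal. Cho, Bibaut and Kallus [1] therefore calibrate it by rerunning the design many times. Their simulator departs from the real experiment in two ways: it replaces the unknown arm means by optimistic estimates, and it replaces every reward distribution by a Gaussian. Their discussion centers on the first departure. This paper concerns the second.

For each of their three example designs, they justify Gaussian rewards by deriving a limit distribution. Simulation is most useful, however, when no such limit is available. The central limit theorem then says little, because a design can react discontinuously to the data in every round. We ask how much data a design must average, before it starts adapting, for the shape of the reward distribution to become irrelevant.

**Contributions.** We answer this question for monotone designs, which include two-armed Thompson sampling and $\epsilon$-greedy, as well as multi-armed UCB, MOSS and greedy. Theorem 1 gives a finite-sample coupling of the real and simulated experiments, uniform over designs and arm means. Theorem 2 shows that its burn-in requirement is necessary, including the factor $\log\log T$. The main tool for the lower bound is a monotone statistic that gains a fixed amount of bias from skewness at every scale. As an application, we obtain uniformly valid confidence sets for treatment effects under common two-armed designs, with estimated variances and without clipping or optimism.

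**Outline.** Section 2 defines the designs and our measure of simulation error. Section 3 states the test and the results. Appendix A contains the proofs, and Appendix B discusses limitations.

### 1.1 Related Works

**Limit Laws for Particular Designs.** Sample means are asymptotically normal under UCB [3]. Under Thompson sampling, their limit depends on the number of optimal arms [4], and MOSS is unstable when arms are tied [5]. Reweighting restores normality under a positivity condition [6]. Following [1], fitted simulators have also been used for inference on average rewards [2]. Our approximation does not require a limit law to exist.

**Gaussian Limit Experiments.** The closest results are diffusion limits for gaps of order $T^{-1/2}$, proved for regular sampling functions [7] or particular algorithms [8, 9], and Gaussian approximations with a fixed number of large batches [10]. Representation theorems [11] match a convergent sequence of rules with some rule in a Gaussian experiment, whereas a simulator must run the same rule. We allow fully sequential, discontinuous rules and arbitrary gaps. We also measure each arm's error against its own standard error, which matters for rarely pulled arms.

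**Monotonicity and Strong Approximation.** Monotonicity of the pull counts was used in [12, 13] to determine the sign of the bias. Our condition is a stronger version of theirs. The upper bound combines the Komlós–Major–Tusnády coupling [14] with a Gaussian change of measure, a device familiar from boundary-crossing problems [15]. For a smooth boundary, the Gaussian approximation error has order $n^{-1/2}$ [17]. We show that general monotone rules cost an extra logarithm. Bártfai [16] proved that logarithmic error is unavoidable in two-sided strong approximation. Our lower bound needs a one-sided statement, which we prove by a different argument.

## 2 Notation and Set-up

There are $K$ arms and $T$ rounds. The $n$th pull of arm $a$ returns $\mu_a+\sigma_a\zeta_{a,n}$, where $\sigma_a>0$. The noises $\zeta_{a,n}$ are independent, identically distributed within each arm, and have mean zero and variance one. Write $S_{a,n}=\sum_{i\le n}\zeta_{a,i}$, and let $\bar X_{a,n}$ be the average of the first $n$ rewards of arm $a$.

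The design is known and is defined for all real-valued rewards. It may depend on $T$ and on an independent random seed $U$. It gives arm $a$ a total of $N_a$ pulls. We set
$$\hat\mu_a=\bar X_{a,N_a},\qquad Z_a=\sqrt{N_a}\,(\hat\mu_a-\mu_a)/\sigma_a .$$
The Gaussian simulator replaces each $S_a$ by a random walk $W_a$ with standard normal steps. Primes denote simulated quantities.

**Assumption 1 (Light Tails).** The noise laws are fixed, and $\mathbb E e^{s|\zeta_{a,1}|}<\infty$ for some $s>0$ and all $a$.

**Assumption 2 (Monotone Design with Burn-in $m$).** The design first pulls each arm $m\ge2$ times. Afterwards, it uses the rewards only through the averages $\bar X_{a,n}$, $n\ge m$, observed so far. For each seed and each arm $a$, the count $N_a$ is nondecreasing in the averages of arm $a$ and nonincreasing in those of the other arms.

Explore-then-commit with round-robin exploration satisfies Assumption 2. So do the following designs, when started after the burn-in (Appendix A.1).

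**Example 1 (Two-Armed Rules).** Arm 1 is pulled with a probability that depends on the current counts and sample means. This probability is nondecreasing in the mean of arm 1 and nonincreasing in that of arm 2. Examples are Gaussian Thompson sampling with a fixed working variance, anytime UCB and $\epsilon$-greedy, each with or without clipping.

**Example 2 (Index Policies).** For any $K$, an arm with $n$ pulls has an index $I_a(n,\bar X_{a,n})$ that is nondecreasing in its second argument. The arm with the largest index is pulled, with ties broken by label. Examples are greedy, MOSS and the UCB rule of [1].

### 2.1 Problem Statement

We say that simulation *reproduces* an experiment if the two can be coupled so that the following quantity tends to zero in probability for every arm.

**Definition 1 (Discrepancy).** $\;D_a=|Z_a-Z_a'|+(1+|Z_a'|)\,|\log(N_a/N_a')|$.

Since $|e^{x/2}-1|\le|x|$ for $|x|\le1$, we have
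$$|\hat\mu_a-\hat\mu_a'|\le \sigma_aD_a/\sqrt{N_a}\qquad\text{whenever }D_a\le1. \tag{1}$$
Our bound depends on the design through one number, which measures how many scales the simulated count ranges over.

**Definition 2 (Spread).** $\displaystyle\;R_a=\sum_{n=m}^{T-1}\frac1n\sqrt{\mathbb P(N_a'\le n)\,\mathbb P(N_a'>n)}$.

The spread is a property of the simulator, so it can be evaluated by simulation. It always satisfies $R_a\le\frac12\log T$. Throughout, we write
$$\delta_m=\frac{\log m}{\sqrt m},\qquad m_T^*=(\log T\,\log\log T)^2 .$$
For $m\to\infty$, the conditions $\delta_m\log T\to0$ and $m/m_T^*\to\infty$ are equivalent.

## 3 Validity of Gaussian Simulation

### 3.1 Pseudocode for the Test

The target is a fixed contrast $\theta=\sum_ac_a\mu_a$, such as an arm mean or a difference of means. As in the theory of [1], we take the number of simulations to be infinite.

> **Algorithm 1: Padded Simulation Test**
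>
> 1. **Input:** data, design, candidate mean vector, standard deviations $\tilde\sigma_a$, level $\alpha\in(0,1)$, padding $\varepsilon\ge0$.
> 2. Compute $\rho=\sum_ac_a\hat\mu_a$ and $\mathrm{se}=\sum_a|c_a|/\sqrt{N_a}$.
> 3. Rerun the design on Gaussian arms with the candidate means and standard deviations $\tilde\sigma_a$.
> 4. Let $q_-$ and $q_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of the simulated statistic $\rho'$.
> 5. **Reject** if $\rho\notin[q_--\varepsilon\,\mathrm{se},\ q_++\varepsilon\,\mathrm{se}]$.

The test of [1] corresponds to $\theta=\mu_1$ and $\varepsilon=0$, with optimistic values for the other means and sample standard deviations $\tilde\sigma_a=\hat\sigma_a$.

**Remark 1 (Why pad?).** Let arm 1 be Bernoulli$(1/2)$, with $m\to\infty$ and $m=o(T)$. After the burn-in, pull it until its average is at most $1/2$ or it has $T/2$ pulls. By recurrence, the real sample mean equals $1/2$ with probability tending to $1/2$. The simulated mean overshoots and lies below $1/2$ with probability tending to one. The unpadded test therefore has limiting size at least $1/2$. Any fixed $\varepsilon>0$ removes this overshoot effect.

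### 3.2 Approximation Above the Threshold

**Theorem 1 (Gaussian Approximation for Monotone Designs).** *Under Assumptions 1 and 2, the experiment and its simulation with the same means and variances can be coupled so that, for every arm $a$,*
$$\sup_n\big|\mathbb P(N_a\le n)-\mathbb P(N_a'\le n)\big|\le C\delta_m, \tag{2}$$
$$\mathbb E\min(D_a,1)\le C\big(\delta_m+\sqrt{\delta_mR_a}\big). \tag{3}$$
*The constant $C$ depends only on $K$ and the noise laws. In particular, if $m/m_T^*\to\infty$, simulation reproduces the experiment uniformly over monotone designs and arm means.*

When the spread is bounded, as it is under clipping at a constant rate, any burn-in $m\to\infty$ suffices.

The proof places each real random walk in a tube of logarithmic width around a Gaussian walk. Monotonicity traps the real count between the counts produced by the two edges of the tube. These edges have almost the same distribution, so their ordered counts must be close.

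### 3.3 Failure Below the Threshold

Call $F:\mathbb R^{k+1}\to\mathbb R$ a *location functional* if it is nondecreasing in each coordinate and $F(x_0+u,\dots,x_k+u)=F(x)+u$ for all $u$. Averages and maxima are examples. Let $\gamma=\mathbb E\zeta_{1,1}^3$ be the skewness of arm 1.

**Lemma 1 (Skewness Accumulates Across Scales).** *Under Assumption 1, suppose that the noise of arm 1 is not Gaussian. There is $c>0$ such that, for every power of three $k$, some location functional $F$ satisfies*
$$d_k:=\mathbb EF(S_{1,0},\dots,S_{1,k})-\mathbb EF(W_{1,0},\dots,W_{1,k})\ \ge\ c\,(1+|\gamma|\log k).$$

Since $F(x)-F(y)\le\max_n(x_n-y_n)$, every coupling has $\mathbb E\max_{n\le k}(S_{1,n}-W_{1,n})\ge d_k$. For skewed rewards, the tube therefore cannot be narrowed even on one side. The next theorem turns this fact into a design.

**Theorem 2 (Necessity of the Burn-in).** *Under Assumption 1, let $K=2$, fix the reward law of arm 1 with $\gamma\ne0$, and let $m\to\infty$.*

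*(a) If $m=O(m_T^*)$, there are monotone designs with burn-in $m$ for which $Z_1\to_d N(0,1)$ but $\limsup\mathbb P(Z_1'\ge0)<1/2$.*

*(b) If $m=o(m_T^*)$, the designs can be chosen so that Algorithm 1 rejects the true value of $\mu_1$ with probability at least $1-\Phi(\varepsilon/\sigma_1)-o(1)$. This holds with true or estimated variances, and for any simulated mean of arm 2.*

*(c) For $T\ge4m$, there are monotone designs with burn-in $m$ for which the left side of (2) is at least $c\,\delta_m$ for large $m$.*

*If $\gamma=0$ but the noise is not Gaussian, (a) and (b) hold with $(\log T)^2$ in place of $m_T^*$.*

Theorems 1 and 2(a) give the equivalence stated in the abstract. It applies, for instance, to every Bernoulli$(p)$ arm with $p\ne1/2$. The designs in (b) pull both arms at least $m\to\infty$ times, so they satisfy the infinite sampling assumption of [1].

**Remark 2 (Why monotonicity?).** Without it, no burn-in $m=o(T)$ suffices. A design could test rewards $m+1,\dots,2m$ of arm 1 for normality, stop that arm if the test rejects, and otherwise give it $T/2$ pulls.

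### 3.4 Type I Error and Confidence Sets

**Corollary 1 (Uniform Calibration).** *Let Assumptions 1 and 2 hold, and fix the variances and $\varepsilon>0$. Suppose that either*

*(i) $\tilde\sigma=\sigma$ and $m/m_T^*\to\infty$, or*

*(ii) $\tilde\sigma=\hat\sigma$ and $m\ge(\log T)^{3+\beta}$ for a fixed $\beta>0$.*

*Run Algorithm 1 at the true means. Then, uniformly over designs and $\mu\in\mathbb R^K$,*
$$\mathbb P(\rho>q_++\varepsilon\,\mathrm{se})\le\frac\alpha2+o(1),\qquad \mathbb P(\rho\ge q_+-\varepsilon\,\mathrm{se})\ge\frac\alpha2-o(1).$$
*The symmetric statements hold for $q_-$.*

The simulated critical values are thus correct up to an arbitrarily small fraction of a standard error. Retain $\theta_0$ whenever some mean vector with contrast $\theta_0$ is accepted. The resulting confidence set has asymptotic coverage at least $1-\alpha$, uniformly over designs and means. This justifies, after padding, the scan over nuisances discussed in [1].

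For two-armed treatment effects, the scan is often unnecessary. Flat-prior Gaussian Thompson sampling, UCB, MOSS, greedy and $\epsilon$-greedy are unchanged when a constant is added to all rewards. As in [19], the simulated law of $\hat\mu_1-\hat\mu_2$ then depends on the means only through $\mu_1-\mu_2$. Simulating at $(\theta_0,0)$ therefore gives a uniformly valid test of $\mu_1-\mu_2=\theta_0$, including at ties and near-ties.

**Conclusion.** A polylogarithmic burn-in makes Gaussian simulation accurate for every monotone design. For skewed rewards with correctly specified means and variances, the threshold is exactly $(\log T\log\log T)^2$.

## A Proofs of Theoretical Results

Constants $c,C$ may change from line to line. We use the following published result.

**Lemma 2 (Komlós–Major–Tusnády [14]).** *Let $S$ be a random walk whose steps have mean zero, variance one and a moment generating function that is finite near zero. It can be coupled with a standard Gaussian walk $W$ so that, for all $n\ge1$ and $x>0$,*
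$$\mathbb P\Big(\max_{i\le n}|S_i-W_i|>c_1\log n+x\Big)\le c_2e^{-c_3x}.$$
*The positive constants depend only on the step distribution.*

We also use a bound on sample variances. Apply Doob's inequality to the reverse martingales $n^{-1}\sum_{i\le n}\zeta_{a,i}$ and $n^{-1}\sum_{i\le n}(\zeta_{a,i}^2-1)$. Uniformly over designs and means, this gives
$$\hat\sigma_a/\sigma_a-1=O_p(n_0^{-1/2})\qquad\text{if }N_a\ge n_0\text{ always and }n_0\to\infty. \tag{4}$$

### A.1 Proof for Examples 1 and 2

In Example 1, choose each action by comparing the probability of arm 1 with a uniform seed. Run the design twice with the same seeds, raising the averages of arm 1 and lowering those of arm 2 in the second run. Whenever the counts agree, the second run pulls arm 1 if the first does. Its count for arm 1 therefore never falls behind. The claim for arm 2 follows from $N_2=T-N_1$.

In Example 2, follow [18] and give pull $n+1$ of arm $a$ the key $\min_{m\le j\le n}I_a(j,\bar X_{a,j})$. Break ties between keys by arm label and then by pull number.

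Suppose that this pull is made before pull $n'+1$ of arm $b\ne a$ has been made. Let $j$ attain the minimum in its key. When arm $a$ received pull $j+1$, its index beat that of arm $b$ at some count between $m$ and $n'$. So the key of the first pull beats that of the second.

After the burn-in, the policy therefore makes the $T-Km$ pulls with the largest keys. Raising one arm's averages raises its keys and leaves all other keys unchanged. Its count cannot fall, and no other count can rise. ∎

### A.2 Proof of Theorem 1

For an array $y=(y_{a,n})$, let $N_a(y)$ and $Z_a(y)$ be the outcomes when $y$ replaces $S$ and the seed is $U$. Define $D_a(y,y')$ as in Definition 1.

**Lemma 3 (Paths in a Tube).** *Let Assumption 2 hold, let $h_m,\dots,h_T\ge0$ be deterministic, and put*
$$\delta^2=K\Big(\frac{h_m^2}{m}+\sum_{n=m+1}^T(h_n-h_{n-1})^2\Big).$$
*Let $y,y'$ be any random arrays defined jointly with $(W,U)$. Let $\mathcal E$ be the event that both $|y_{b,n}-W_{b,n}|\le h_n$ and $|y'_{b,n}-W_{b,n}|\le h_n$ for all $b$ and $m\le n\le T$. Then, for an absolute constant $C$ and all $a,n$,*
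$$\mathbb P\big(\mathcal E,\ \mathbf 1[N_a(y)\le n]\ne\mathbf 1[N_a(y')\le n]\big)\le C\delta,$$
$$\mathbb E\big[\min(D_a(y,y'),1);\ \mathcal E\big]\le C\big(\delta+\sqrt{\delta R_a}\big).$$

*Proof.* Take $a=1$. We may assume $0<\delta\le1$. Set $h_n=nh_m/m$ for $0\le n<m$. By Cauchy–Schwarz, $h_n\le\delta\sqrt n$ for every $n$.

Let $\xi\in\mathbb R^{KT}$ collect the steps of $W$. Let $v$ have entries $h_n-h_{n-1}$ on arm 1 and their negatives on every other arm, so that $\|v\|=\delta$. Let $N^\pm$ be the counts of arm 1 for the steps $\xi\pm v$. By monotonicity, $N^-\le N^+$, and on $\mathcal E$ both $N_1(y)$ and $N_1(y')$ lie in $[N^-,N^+]$. Define
$$z_n=\frac{W_{1,n}}{\sqrt n},\qquad J_n=\mathbf 1[N^-\le n<N^+],\qquad V=\sum_{n=m}^{T-1}\frac{(1+|z_n|)J_n}{n}.$$

**Step 1: the interval $[N^-,N^+]$ is short.** Fix $n$. The function $w(\xi)=1+|z_n|$ is 1-Lipschitz. Let $g(\xi)$ indicate that arm 1 receives more than $n$ pulls, suppressing the seed from the notation. Then $J_n=g(\xi+v)-g(\xi-v)$.

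Write $\langle v,\xi\rangle=\delta G$, where $G$ is standard normal, and put $\Lambda_\pm=e^{\pm\delta G-\delta^2/2}$. A Gaussian change of variables gives
$$\mathbb E[w(\xi)J_n]=\mathbb E[g(\xi)\Gamma],\qquad \Gamma=w(\xi-v)\Lambda_+-w(\xi+v)\Lambda_- .$$
The same change of variables shows that $\mathbb E\Gamma=0$. Since $|\sinh x|\le|x|\cosh x$,
$$|\Gamma|\le\delta\,\big(w(\xi)|G|+1\big)(\Lambda_++\Lambda_-).$$
Hölder's inequality yields $\|\Gamma\|_2\le C\delta$. Hence
$$\mathbb E[(1+|z_n|)J_n]=\operatorname{Cov}(g(\xi),\Gamma)\le C\delta\sqrt{\mathbb P(N_1(W)\le n)\,\mathbb P(N_1(W)>n)}.$$
This proves the first claim. Dividing by $n$ and summing gives $\mathbb EV\le C\delta R_1$.

**Step 2: $z_n$ barely moves on this interval.** Whether a run requests pull $n+1$ of arm 1 is determined by $U$, the other arms and the first $n$ steps of arm 1. Therefore
$$Q_j=\sum_{m\le n<j}J_n\,\frac{\xi_{1,n+1}}{\sqrt{n+1}}$$
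is a martingale, and Doob's inequality gives $\mathbb E\max_jQ_j^2\le4\,\mathbb EV$. Moreover,
$$z_{n+1}-z_n=\frac{\xi_{1,n+1}}{\sqrt{n+1}}-\Big(1-\sqrt{\tfrac n{n+1}}\Big)z_n,$$
and the factor in parentheses lies in $[0,1/n]$. Thus the oscillation $\Omega$ of $z_n$ over $[N^-,N^+]$ satisfies $\Omega\le2\max_j|Q_j|+V$. It follows that $\mathbb E\Omega\le4\sqrt{\mathbb EV}+\mathbb EV$.

**Step 3: comparison on $\mathcal E$.** This step is pathwise, so $y$ and $y'$ need not be adapted to any filtration. We have $|Z_1(y)-z_{N_1(y)}|\le\delta$, and likewise for $y'$. Also,
$$\big|\log(N_1(y)/N_1(y'))\big|\le\sum_nJ_n/n,$$
and $|Z_1(y')|\le|z_n|+\Omega+\delta$ whenever $J_n=1$. Consequently,
$$D_1(y,y')\le2\delta+\Omega+V+(\Omega+\delta)V.$$
Treating $V\le1$ and $V>1$ separately gives $\min(D_1,1)\le3\delta+2\Omega+V$. Taking expectations proves the second claim when $\delta R_1\le1$. Otherwise the claim is trivial. ∎

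To prove Theorem 1, apply Lemma 2 independently to each arm, and independently of $U$. Take $x=(2/c_3)\log n$ and sum over $n\ge m$. With probability at least $1-C/m$,
$$|S_{a,n}-W_{a,n}|\le C_0\log n\qquad\text{for all }a\text{ and all }n\ge m. \tag{5}$$
For $h_n=C_0\log n$,
$$\delta^2\le KC_0^2\Big(\frac{\log^2m}{m}+\sum_{n\ge m}n^{-2}\Big)\le C\delta_m^2 .$$
Lemma 3 with $y=S$ and $y'=W$ now gives (2) and (3). ∎

### A.3 Proof of Lemma 1

We drop the arm subscript and let $\varphi$ be the characteristic function of the noise. For $t>0$ and a phase $\omega$, define
$$\psi_{t,\omega}(u,v)=\frac{u+v}2+\frac1{2t}\cos\big(t(v-u)-\omega\big).$$
Its partial derivatives are nonnegative and sum to one, so it is a location functional.

For $k=1$, choose $t>0$ with $\varphi(t)\ne e^{-t^2/2}$, and let $\omega$ be the argument of their difference. Then $F=\psi_{t,\omega}$ has $d_1=|\varphi(t)-e^{-t^2/2}|/(2t)>0$.

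Now suppose that $F$ has been constructed for $k$ steps. Location functionals are 1-Lipschitz in the maximum norm. Hence $F(S)$ and $F(S)-S_k=F(S-S_k)$ are 1-Lipschitz in each step of the walk. The Efron–Stein inequality gives
$$\operatorname{Var}F(S)\le k,\qquad \operatorname{Var}\big(F(S)-S_k\big)\le k, \tag{6}$$
and the same bounds hold for $W$.

For a path with $3k$ steps, let $f_1,f_2,f_3$ be the values of $F$ on the blocks $[0,k]$, $[k,2k]$ and $[2k,3k]$. The walks have mean zero, so the expectations of each $f_j$ under $S$ and $W$ differ by $d_k$.

Put $t=(2k)^{-1/2}$. For $j\in\{2,3\}$, let $\chi_j$ and $\chi_j'$ be the expectations of $e^{it(f_j-f_1)}$ under $S$ and $W$. With $\omega$ an argument of $\chi_j-\chi_j'$, the location functional $\psi_{t,\omega}(f_1,f_j)$ achieves
$$d_{3k}=d_k+\frac{|\chi_j-\chi_j'|}{2t}. \tag{7}$$
We choose the better value of $j$ and bound the gain from below. Each of the decompositions
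$$f_2-f_1=(S_k-f_1)+(f_2-S_k),$$
$$f_3-f_1=(S_k-f_1)+(S_{2k}-S_k)+(f_3-S_{2k})$$
has independent terms, and their last terms have the same law. Therefore $\chi_3=\chi_2\varphi(t)^k$ and $\chi_3'=\chi_2'e^{-1/4}$. It follows that
$$\chi_2'\big(\varphi(t)^k-e^{-1/4}\big)=(\chi_3-\chi_3')-\varphi(t)^k(\chi_2-\chi_2'). \tag{8}$$

By (6), $\operatorname{Var}(f_2-f_1)\le2k$. Centering and using $\cos x\ge1-x^2/2$ gives $|\chi_2'|\ge1-kt^2=1/2$. A Taylor expansion gives
$$k\log\varphi(t)=-\tfrac14-\tfrac{i\gamma}{12}\,t+O(t^2).$$
Since $e^{-1/4}/12>1/16$, we have $|\varphi(t)^k-e^{-1/4}|\ge|\gamma|t/16$ for large $k$. By (8), $\max_j|\chi_j-\chi_j'|\ge|\gamma|t/64$.

The gain in (7) is thus always nonnegative, and it is at least $|\gamma|/128$ for all large $k$. Summing over powers of three proves the lemma. ∎

### A.4 Proof of Theorem 2

Let $y_n=n(\bar X_{1,n}-\mu_1)/\sigma_1$. The constants $\mu_1,\sigma_1$ are built into the design.

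**Step 1: a monotone statistic whose parity detects the simulator.** Let $k$ be the largest power of three with $k\le m^{1/3}$, and take $F$ and $d=d_k$ from Lemma 1. With $b=\lfloor m/k\rfloor$, define
$$Y_0=\frac1b\sum_{i=0}^{b-1}y_{m+ik},\qquad Y_1=\frac1b\sum_{i=0}^{b-1}F(y_{m+ik},\dots,y_{m+(i+1)k})-\mathbb EF(W).$$
Both are nondecreasing functions of $(y_m,\dots,y_{2m})$. Their difference $Y_1-Y_0$ is an average of $b$ independent terms. It has mean $d$ in the real experiment and mean zero in the simulation. By (6), its variance is at most $k/b\to0$ in both.

Let $U$ be uniform on $[0,1]$, and let $L\ge3$ be an odd integer. Define the level
$$\ell=\lfloor Y_0/d+U\rfloor+\lfloor Y_1/d+U\rfloor,\quad\text{clipped to }[-L,L].$$
For fixed $x,x'$, we have $\mathbb P(\lfloor x+U\rfloor\ne\lfloor x'+U\rfloor)\le|x-x'|$. Also, $d$ is bounded away from zero. With probability tending to one, the two floors therefore differ by one in the real experiment and agree in the simulation.

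When they agree, their sum has absolute value at most $2|Y_0|/d+2$. In the simulation, $Y_0$ is a centered normal variable with variance at most $2m$. Hence
$$\mathbb P_{\rm real}(\ell\text{ is odd})\to1,\qquad \mathbb P_{\rm sim}(\ell\text{ is even})\ge p-o(1), \tag{9}$$
where $p=\mathbb P\big(|N(0,1)|<(L-2)d/\sqrt{8m}\big)$.

**Step 2: proof of (c).** Since $d\ge c\log m$, we can choose $L=O(\sqrt m/\log m)$ with $p\ge0.9$. Give arm 1 a total of $2m+L+\ell$ pulls, which is at most $3m$ for large $m$, and give the rest to arm 2. This design is monotone.

By (9), the real and simulated probabilities of an even level eventually differ by at least $0.8$. There are $L$ even levels, so the probabilities of one of them differ by at least $0.8/L$. The distribution functions of the counts then differ somewhere by at least $0.4/L\ge c\,\delta_m$.

**Step 3: the design for (a) and (b).** Here $m$ is at most a power of $\log T$. Let $r=o(\log T)$ be a positive integer, chosen below. Let $L$ be the largest odd integer with $2^{2rL}\le T^{1/4}$, so that $L\asymp(\log T)/r$. Put
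$$t_j=\lceil\sqrt T\rceil\,2^{r(j+L)},\qquad -L\le j\le L.$$
For large $T$, these times lie between $2m$ and $T-m$.

After the burn-in, bring arm 1 to $2m$ pulls and compute $\ell$. Then continue pulling it as follows.

- If $\ell$ is odd, stop at $t_\ell$ pulls.
- If $\ell$ is even, stop at the first $n\in[t_\ell,t_{\ell+1}]$ with $y_n<0$, or at $t_{\ell+1}$ if there is none.

Arm 2 receives the remaining rounds. Raising $y$ either moves the count to a later window, or leaves $\ell$ unchanged and can only delay stopping. The design thus satisfies Assumption 2. It ignores the rewards of arm 2, so the parameters used to simulate that arm are irrelevant.

**Step 4: the two distributions.** Condition on $U$ and the first $2m$ rewards of arm 1. These determine $\ell$. Since $t_\ell\ge\sqrt T$, we have $m/t_\ell\to0$ and $y_{2m}/\sqrt{t_\ell}\to0$ in probability. In the real experiment, (9) and the central limit theorem give $Z_1\to_dN(0,1)$.

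In the simulation, the conditional probability of $Z_1'\ge0$ tends to $1/2$ on odd levels. On even levels, $Z_1'\ge0$ requires $y_{2^it_\ell}\ge0$ for all $0\le i\le r$. For any fixed $r_0\le r$, its conditional probability is thus at most $\pi_{r_0}+o_p(1)$, where
$$\pi_{r_0}=\mathbb P(W_{2^i}\ge0\text{ for }0\le i\le r_0).$$
We have $\pi_1=3/8$. Also, $\pi_{r_0}\to0$ as $r_0\to\infty$, because $2^{-i/2}W_{2^i}$ is a stationary ergodic Gaussian autoregression.

Put $\Delta=d\log T/\sqrt m$, so that $(L-2)d/\sqrt{8m}\asymp\Delta/r$. By Lemma 1, $\Delta$ is bounded away from zero under the hypothesis of (a) and diverges under that of (b). The same holds under the modified hypotheses for $\gamma=0$.

For (a), take $r=1$. Then $\liminf p>0$, and
$$\mathbb P(Z_1'\ge0)\le\tfrac12-\tfrac p8+o(1).$$

For (b), let $r\to\infty$ with $r=o(\min(\Delta,\log T))$. Then $p\to1$, so $\mathbb P(Z_1'\ge0)\to0$ and eventually $q_+<\mu_1$. The test rejects whenever $Z_1>\varepsilon/\sigma_1$, which has limiting probability $1-\Phi(\varepsilon/\sigma_1)$.

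Finally, suppose that the variance is estimated. By (4), $|\hat\sigma_1/\sigma_1-1|\le T^{-1/5}$ with probability tending to one. Any such change of scale alters the law of the first $2m$ simulated rewards by $O(\sqrt m\,T^{-1/5})=o(1)$ in total variation. It also leaves the conditional limits above unchanged. So $q_+<\mu_1$ holds eventually, uniformly over these scales, and (b) follows. ∎

### A.5 Proof of Corollary 1

In case (i), let $\Sigma=\{\sigma\}$. In case (ii), let $\Sigma$ contain all vectors $s$ with $|s_a/\sigma_a-1|\le\delta_m$ for every $a$. By (4), $\mathbb P(\tilde\sigma\in\Sigma)\to1$. We first show that, under suitable couplings,
$$\sup_{s\in\Sigma}\mathbb P\big(|\rho-\rho'(s)|>\varepsilon\,\mathrm{se}\big)\to0, \tag{10}$$
uniformly over designs and means. In case (i), this follows from Theorem 1 and (1).

In case (ii), the simulator has noise paths $y_a'=(s_a/\sigma_a)W_a$. Put $\lambda^2=4\log(m\log T)$. On each dyadic block of values of $n$, the Gaussian maximal inequality bounds the probability that $|W_{a,n}|>\lambda\sqrt n$ somewhere by $2e^{-\lambda^2/4}$. Together with (5), this shows that $S$ and $y'$ lie in the tube
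$$h_n=C_0\log n+\delta_m\lambda\sqrt n$$
with probability at least $1-C/m$.

For this tube, $\delta\le C\delta_m\lambda\sqrt{\log T}$. Since $\log T\le m^{1/(3+\beta)}$, we have $\delta\log T\to0$. Applying Lemma 3 to each arm and using (1) proves (10).

For each fixed $s\in\Sigma$, the definition of a quantile and (10) give
$$\mathbb P\big(\rho-\varepsilon\,\mathrm{se}>q_+(s)\big)\le\frac\alpha2+o(1),\qquad \mathbb P\big(\rho+\varepsilon\,\mathrm{se}\ge q_+(s)\big)\ge\frac\alpha2-o(1),$$
with errors uniform in $s$. By monotone convergence, the first bound also holds with $\inf_\Sigma q_+$ in place of $q_+(s)$, and the second with $\sup_\Sigma q_+$. The data-dependent value $q_+(\tilde\sigma)$ lies between these two with probability tending to one. The argument for $q_-$ is symmetric. ∎

## B Limitations and Broader Impacts

**Limitations.** The results concern the Gaussian substitution and do not show that optimistic nuisance means control type I error. Assumption 2 is not claimed for Thompson sampling with three or more arms, for general batched designs, or for rules that use sample variances.

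Two gaps remain. For zero skewness, the upper and lower thresholds differ by a factor $(\log\log T)^2$. For estimated variances, we have not shown that the exponent $3+\beta$ in Corollary 1 is necessary.

The designs in Theorem 2 are constructed against a given reward law. Standard algorithms may need much shorter burn-ins, as (3) allows.

**Broader Impacts.** A burn-in has a cost, since it assigns participants to arms that may be inferior. Our constants are not explicit and we report no numerical experiments, so the threshold describes an order of growth and should not be used directly as a sample-size formula.
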